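# Stackelberg–Nash local exact controllability for a one-dimensional Stefan problem without geometric conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a one-dimensional, one-phase Stefan problem driven by a leader and finitely many followers, all acting and observing away from the interface. We prove that the leader can bring both the temperature and the interface exactly onto a state of rest, or onto a sufficiently regular trajectory, while the followers play a Nash equilibrium. The result is local: the initial state must be close to the trajectory, and so must the followers' targets, in a norm whose weight blows up at the final time. Nothing is assumed about the relative position of the control and observation regions. The penalization parameters only have to avoid a closed null set, and they do so when they are all large. For potentials of class $C^2$ in space where the interface moves, we also treat the nonconvex game in which each follower accounts for its own effect on the free boundary. The proof rests on a Carleman weight that also carries an energy estimate for the followers' adjoint states.

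## 1. Introduction

When a material melts or freezes, the region occupied by each phase is one of the unknowns. In the one-phase Stefan model, the temperature $y$ solves

$$
\begin{cases}
y_t-y_{xx}+a(x,t)y=f\mathbf 1_{\mathcal O}+\sum_{i=1}^N v_i\mathbf 1_{\mathcal O_i}&\text{in }Q_\ell,\\
y(0,t)=y(\ell(t),t)=0&\text{in }(0,T),\\
y(\cdot,0)=y_0&\text{in }(0,\ell_0),
\end{cases}\tag{1.1}
$$

where $Q_\ell=\{0<x<\ell(t),\ 0<t<T\}$. The interface obeys the Stefan condition

$$
\beta\ell'(t)=-y_x(\ell(t),t),\qquad \ell(0)=\ell_0. \tag{1.2}
$$

Throughout, $T,\beta>0$, $0<\ell^*<B$, $N\ge1$ and $a\in L^\infty((0,B)\times(0,T))$. The leader $f$ acts on a nonempty open set $\mathcal O\subset(0,\ell^*)$. The follower $v_i$ acts on $\mathcal O_i$ and observes $\mathcal O_{i,d}$, which are arbitrary measurable subsets of $(0,\ell^*)$.

With a single objective, local null controllability was proved by Fernández-Cara, Límaco and de Menezes [10]. The final position of the interface was controlled by Geshkovski and Zuazua [12] for the viscous Burgers equation. Bárcena-Petisco, Fernández-Cara and Souza [5] obtained local exact controllability to trajectories for the Stefan problem. The multi-objective problem was introduced by de Carvalho, Silva, de Sousa-Neto and Vieira [7], and our purpose is to strengthen their main theorem.

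We first fix the setting. Interfaces belong to

$$\mathcal F=\{\ell\in H^1(0,T):\ \ell^*<\ell<B\text{ on }[0,T]\}.$$

For $\ell\in\mathcal F$, let $X(Q_\ell)$ be the space of functions $y$ that vanish at $x=0$ and for which $y(\xi\ell(t),t)$ belongs to $L^2(0,T;H^2(0,1))\cap H^1(0,T;L^2(0,1))$. A *solution* of (1.1)–(1.2) is a pair with $\ell\in\mathcal F$ and $y\in X(Q_\ell)$. Given targets $y_{i,d}$ and $\mu=(\mu_1,\dots,\mu_N)\in(0,\infty)^N$, the $i$-th follower wants to minimize

$$
\frac12\iint_{\mathcal O_{i,d}\times(0,T)}|y-y_{i,d}|^2+\frac{\mu_i}2\iint_{\mathcal O_i\times(0,T)}|v_i|^2. \tag{1.3}
$$

A family $v=(v_1,\dots,v_N)$ with finite costs is a *Nash equilibrium* if no follower can lower its cost by replacing $v_i$ with any other element of $L^2(\mathcal O_i\times(0,T))$. There are two ways to read (1.3).

**Definition 1.1.** Let $y_0$, $\ell_0$ and $f$ be given.

1. For $\ell\in\mathcal F$ with $\ell(0)=\ell_0$, let $J_i^\ell(v)$ be (1.3), with $y$ the solution of the linear problem (1.1) in the given domain $Q_\ell$. A Nash equilibrium for these costs is a *frozen equilibrium in $Q_\ell$*.
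2. Suppose that $a$ is Lipschitz in $x$ on $[\ell^*,B]$, uniformly in $t$. Then (1.1)–(1.2) has at most one solution (Lemma A.3). Let $J_i(v)$ be (1.3) evaluated at this solution, and $+\infty$ if there is none. A Nash equilibrium for these costs is a *free-boundary equilibrium*.

The first notion is the one used in [7]. In the second, a follower who deviates also moves the interface, and the costs need not be convex.

The leader wants to reach a solution $(\bar y,\bar\ell)$ of (1.1)–(1.2) that corresponds to some initial state, a source $\bar f\in L^2(\mathcal O\times(0,T))$ and $v=0$. Fix $\chi\in C^\infty(\mathbb R)$ equal to $0$ near $(-\infty,\ell^*]$ and to $1$ near $[\min\bar\ell,\infty)$. We assume one of the following.

- **(H1)** $\bar y=0$, $\bar f=0$ and $\bar\ell$ is constant.
- **(H2)** $a$, $a_x$, $a_{xx}$ are continuous on $[\ell^*,B]\times[0,T]$, and $\chi\bar y_x\in X(Q_{\bar\ell})$.

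In both cases $\bar\ell\in C^1([0,T])$. For $a=0$, (H2) includes the states of rest. It also includes the travelling fronts $\beta(e^{c(\bar\ell(t)-x)}-1)$ with $\bar\ell'=c$, cut off inside $\mathcal O$.

For $y_0\in H_0^1(0,\ell_0)$ and small $h_0=\ell_0-\bar\ell(0)$, we measure the data by

$$
\delta=|h_0|+\|y_0(\cdot+h_0\chi)-\bar y(\cdot,0)\|_{H^1(0,\bar\ell(0))}+\sum_{i=1}^N\|\rho\,(y_{i,d}-\bar y)\|_{L^2(\mathcal O_{i,d}\times(0,T))},
$$

where $\rho(t)=e^{M/(T-t)}$.

**Theorem 1.1.** *Assume (H1) or (H2). There are $M,\mu_0>0$ and a relatively closed set $\Sigma\subset(0,\infty)^N$ with the following properties.*

- *$\Sigma$ does not meet $(\mu_0,\infty)^N$. For each $\mu$, the set $\{\lambda>0:\lambda\mu\in\Sigma\}$ is finite or is a sequence tending to $0$. In particular, $\Sigma$ has measure zero.*
- *$\Sigma$ is empty if all the $\mathcal O_{i,d}$ equal one open set that meets $\mathcal O$.*

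*For every $\mu\notin\Sigma$ there are $\varepsilon_0,r_0,C>0$ such that the following holds whenever $\delta\le\varepsilon_0$.*

*(a) There are controls $f,v$ and a solution $(y,\ell)$ of (1.1)–(1.2) such that*

$$
\ell(T)=\bar\ell(T),\qquad y(\cdot,T)=\bar y(\cdot,T), \tag{1.4}
$$

$$
\|f-\bar f\|_{L^4}+\sum_i\|v_i\|_{L^\infty}+\|\ell-\bar\ell\|_{H^1}+\|y-\bar y\|_{L^2((0,\ell^*)\times(0,T))}\le C\delta, \tag{1.5}
$$

*and $v$ is the unique frozen equilibrium in $Q_\ell$ associated with $f$.*

*(b) Under (H2), there are also controls $f,v$ and a solution $(y,\ell)$ satisfying (1.4)–(1.5) such that $v$ is a free-boundary equilibrium associated with $f$. It is the only one with $\max_i\|v_i\|_{L^2}\le r_0$.*

Theorem 1.1 of [7] concerns two followers, frozen equilibria, large $\mu_1,\mu_2$ and the goal $y(\cdot,T)=0$, with $\ell(T)$ left free. It requires both sets $\mathcal O_{i,d}$ to meet $\mathcal O$, together with

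$$
\text{(G1)}\quad \mathcal O_{1,d}=\mathcal O_{2,d}\qquad\text{or}\qquad\text{(G2)}\quad \mathcal O\cap\mathcal O_{1,d}\ne\mathcal O\cap\mathcal O_{2,d}.
$$

Part (a), under (H1), removes all these geometric conditions for the same bounded potentials. It also allows any $N$ and almost every $\mu$, allows every $\mu$ under (G1), and prescribes $\ell(T)$. The data lie in $H^1$ and $L^2$ instead of $W^{1,4}$ and $L^4$. Moving trajectories and part (b) have no counterpart in [7]. In Section 6 we discuss the $L^4$ regularity stated in [7], and we show that $\Sigma$ cannot always be taken empty.

Stackelberg–Nash strategies for evolution equations go back to Lions [14] and to Díaz and Lions [9]. Exact controllability was obtained by Araruna, Fernández-Cara and Santos [3] under (G1), and by the same authors with Guerrero [2] under (G2). Conditions of this kind persist in later work, such as [6, 15]. They serve to express the followers' dual variables, inside $\mathcal O$, in terms of the leader's. Our proof does not use this elimination. It has three steps.

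#### Step 1. The optimality system

As in [3], we look for followers of the form $v_i=-\mu_i^{-1}\phi^i|_{\mathcal O_i}$. For $\kappa\in\{0,1\}$, we couple (1.1)–(1.2) with

$$
\begin{cases}
-\phi^i_t-\phi^i_{xx}+a\phi^i=(y-y_{i,d})\mathbf 1_{\mathcal O_{i,d}}\quad\text{in }Q_\ell,\\
\phi^i(0,t)=0,\qquad \dfrac{d}{dt}\big[\phi^i(\ell(t),t)\big]=\kappa\,\ell'(t)\,\phi^i_x(\ell(t),t),\\
\phi^i(\cdot,T)=0,\qquad v_i=-\mu_i^{-1}\phi^i|_{\mathcal O_i}.
\end{cases}\tag{1.6}
$$

For $\kappa=0$ the condition on the interface is the Dirichlet condition, which corresponds to the frozen game. For $\kappa=1$ it formally reads $\phi^i_t=0$, which corresponds to the free-boundary game.

**Theorem 1.2.** *Assume (H1) or (H2). There are $M,\mu_0,\Sigma$ with the two properties listed in Theorem 1.1 such that the following holds. For $\kappa\in\{0,1\}$, $\mu\notin\Sigma$ and $\delta$ small enough, there is a leader $f$ for which (1.1), (1.2), (1.6) has a solution, with $\phi^i\in X(Q_\ell)$, satisfying (1.4)–(1.5).*

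#### Step 2. Two estimates with one weight

Write $Q=Q_{\bar\ell}$, $X=X(Q)$, $\Gamma=\{(\bar\ell(t),t)\}$ and $\tau=T-t$. The norms of $L^2(Q)$ and $L^2(\Gamma,dt)$ are $\|\cdot\|$ and $\|\cdot\|_\Gamma$. Set

$$
P=\partial_t-\partial_x^2+a,\qquad P^*=-\partial_t-\partial_x^2+a,
$$

$$
V=\{\psi\in X:\ \psi|_\Gamma\in H^1(0,T)\},\qquad \mathcal B_\kappa\psi=(\psi|_\Gamma)'-\kappa\bar\ell'\psi_x|_\Gamma,
$$

where $V$ has its natural Hilbert norm.

**Theorem 1.3.** *Let $\bar\ell\in\mathcal F\cap C^1([0,T])$. There are $s>0$ and a smooth function $p:[0,B]\to[0,s/3]$ such that the weights*

$$
\sigma=\frac{2s^2+sp(x)}{\tau},\qquad \rho=e^{3s^2/\tau},\qquad \rho_0=\rho^{1/2}
$$

*have the following properties.*

*(a) Every $\psi\in V$ satisfies*

$$
\|\rho^{-1}\psi\|_X^2+\|\tau^{-3/2}e^{-\sigma}\psi\|^2\le C\Big(\|e^{-\sigma}P^*\psi\|^2+\|e^{-\sigma}\mathcal B_1\psi\|_\Gamma^2+\|\tau^{-3/2}e^{-\sigma}\psi\mathbf 1_{\mathcal O}\|^2\Big). \tag{1.7}
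$$

*(b) If $\kappa\in\{0,1\}$, $\varphi\in V$ and $\varphi(\cdot,T)=0$, then*

$$
\|\rho_0\varphi\|_V+\|\tau^{-1/2}e^{\sigma}\varphi\|\le C\big(\|e^{\sigma}P^*\varphi\|+\|e^{\sigma}\mathcal B_\kappa\varphi\|_\Gamma\big) \tag{1.8}
$$

*whenever the right-hand side is finite.*

We take $M=3s^2$. Estimate (a) controls the linearized system when the leader acts alone. Estimate (b) shows that the followers' reaction is a compact perturbation in the same weighted space, wherever they act and observe.

Estimate (b) needs $\sigma_t>\sigma_x^2$, as in Aronson's weighted energy method [4]. This is why the part of $\sigma$ that does not depend on $x$ has size $s^2$. The point is that, in one dimension, a Carleman estimate tolerates such a term, even with the dynamic condition on $\Gamma$. Carleman weights modelled on the heat kernel were used for another purpose by Dardé and Ervedoza [8]. A Carleman estimate for the linearized Stefan problem, with the classical weights of [11], is proved in [5].

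#### Step 3. The nonlinear problem

A fixed-point argument in weighted spaces gives Theorem 1.2. We then check that solutions of (1.6) are equilibria.

Section 2 contains the Carleman estimate, and Section 3 proves Theorem 1.3. Section 4 treats the linearized system and defines $\Sigma$. Theorems 1.2 and 1.1 are proved in Section 5. Comments follow in Section 6, and the Appendix collects the well-posedness results that we use.

## 2. Carleman estimate

Fix an open interval $\omega\Subset\mathcal O$. Choose a smooth $p\ge0$ on $[0,B]$ with $|p'|\le1$ and

$$
p'(x)=-\frac{9+x/B}{10}\ \text{ to the left of }\omega,\qquad p'(x)=\frac{10-x/B}{10}\ \text{ to the right of }\omega.
$$

Outside $\omega$ we have $p''=-1/(10B)$ and $9/10\le|p'|\le1$. For $s\ge3\max p$, set

$$
\theta(t)=\frac1{T-t}+\frac6t,\qquad \Phi=\theta(t)\big(2s^2+sp(x)\big).
$$

Then $-\theta^2/6\le\theta'\le\theta^2$ and $|\theta''|\le2\theta^3$. Consequently,

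$$
r:=\frac{\Phi_t}{\Phi_x^2}=\frac{\theta'}{\theta^2}\,\frac{2+p/s}{(p')^2}\in\Big[-\frac12,3\Big]\qquad\text{for }x\notin\omega. \tag{2.1}
$$

**Theorem 2.1.** *There are $s_0,C>0$ such that, for all $s\ge s_0$ and $\psi\in V$,*

$$
\|(s\theta)^{3/2}e^{-\Phi}\psi\|^2+\|(s\theta)^{3/2}e^{-\Phi}\psi\|_\Gamma^2\le C\Big(\|e^{-\Phi}P^*\psi\|^2+\|e^{-\Phi}\mathcal B_1\psi\|_\Gamma^2+\|(s\theta)^{3/2}e^{-\Phi}\psi\mathbf 1_{\mathcal O}\|^2\Big).
$$

*Proof.* By density, we may assume that $\psi(\xi\bar\ell(t),t)$ is smooth. Then $\psi_t,\psi_{xx},\psi_{xt}$ are continuous, and $\mathcal B_1\psi=\psi_t|_\Gamma$. Put

$$
w=e^{-\Phi}\psi,\qquad \nu=\Phi_t+\Phi_x^2,\qquad \mathcal E=s\theta w_x^2+s^3\theta^3w^2,
$$

$$
I_1=w_{xx}+\nu w,\qquad I_2=w_t+2\Phi_xw_x.
$$

A direct computation gives

$$
I_1+I_2=-e^{-\Phi}P^*\psi+(a-\Phi_{xx})w, \tag{2.2}
$$

$$
I_1I_2=\tfrac12\partial_t(\nu w^2-w_x^2)+\partial_x\big(w_xw_t+\Phi_x(w_x^2+\nu w^2)\big)+\mathcal D, \tag{2.3}
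$$

where

$$
\mathcal D=-\Phi_{xx}\big(w_x^2+(\Phi_t+3\Phi_x^2)w^2\big)-\big(\tfrac12\Phi_{tt}+2\Phi_x\Phi_{xt}\big)w^2.
$$

We integrate (2.3) over $Q$. Below, $c_0$ and $C$ are positive constants independent of $s$.

*Interior terms.* We have $|\Phi_{tt}|+|\Phi_x\Phi_{xt}|\le Cs^2\theta^3$. By (2.1), for large $s$ we get $\mathcal D\ge c_0\mathcal E$ outside $\omega$, and $|\mathcal D|\le C\mathcal E$ in $\omega$.

*Boundary terms.* There is no contribution from $t=0$ or $t=T$. At $x=0$ the contribution is $-\Phi_xw_x^2\ge0$. On $\Gamma$ we have $w_t=-\Phi_tw+e^{-\Phi}\mathcal B_1\psi$. With $Y=\Phi_xw$, the integrand on $\Gamma$ is therefore

$$
\Phi_x\big(w_x^2-rw_xY+(1+r)Y^2\big)+e^{-\Phi}(\mathcal B_1\psi)w_x-\tfrac12\bar\ell'\big((1+r)Y^2-w_x^2\big).
$$

Since $r^2<4(1+r)$ on $[-1/2,3]$, the first quadratic form is uniformly positive definite. Also $\Phi_x\ge9s\theta/10$ on $\Gamma$. Hence, for large $s$, the integrand is at least $c_0\mathcal E-Ce^{-2\Phi}|\mathcal B_1\psi|^2$.

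Now use $\|I_1\|^2+2(I_1,I_2)\le\|I_1+I_2\|^2$ and (2.2). The term $(a-\Phi_{xx})^2w^2\le Cs^2\theta^2w^2$ is absorbed for large $s$, and we find

$$
\|I_1\|^2+\iint_Q\mathcal E+\int_\Gamma\mathcal E\le C\Big(\|e^{-\Phi}P^*\psi\|^2+\|e^{-\Phi}\mathcal B_1\psi\|_\Gamma^2+\iint_{\omega\times(0,T)}\mathcal E\Big). \tag{2.4}
$$

Finally, take $\zeta\in C_c^\infty(\mathcal O;[0,1])$ equal to $1$ on $\omega$. Since $|\nu|\le Cs^2\theta^2$,

$$
\iint_Qs\theta\zeta w_x^2=\iint_Qs\theta\big(\tfrac12\zeta''w^2+\zeta\nu w^2-\zeta wI_1\big)\le\epsilon\|I_1\|^2+C_\epsilon\iint_{\mathcal O\times(0,T)}s^3\theta^3w^2.
$$

Inserting this in (2.4) with $\epsilon$ small proves the theorem. ∎

## 3. Observability inequality and weighted energy estimate

We fix $s\ge\max(s_0,3\max p)$ once and for all, with $s\ge T\|\bar\ell'\|_\infty$ and $s^2\ge2T^2\|a\|_\infty$. Constants may now depend on $s$. Since $2s^2\le\tau\sigma\le7s^2/3$, for every $n\ge0$ we have

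$$
\tau^{-n}\rho_0\le C_ne^\sigma,\qquad \tau^{-n}e^\sigma\le C_n\rho,\qquad \tau^{-n}\rho\le C_ne^{2\sigma}. \tag{3.1}
$$

By Lemma A.2, for $F\in L^2(Q)$ and $k\in L^2(0,T)$ there is a unique $\varphi=\mathcal T_\kappa(F,k)\in V$ with

$$
P^*\varphi=F,\qquad \mathcal B_\kappa\varphi=k,\qquad \varphi(\cdot,T)=0,
$$

and the operator $\mathcal T_\kappa$ is bounded.

### 3.1. Proof of Theorem 1.3(a)

Let $b(\psi,\psi)$ be the expression in parentheses in (1.7). We have $\Phi-\sigma=6(2s^2+sp)/t$. Hence $e^{-\Phi}\le e^{-\sigma}$ and $\theta^3e^{-2\Phi}\le C\tau^{-3}e^{-2\sigma}$, and these last two weights are comparable for $t\ge T/4$. Theorem 2.1 gives

$$
\|\tau^{-3/2}e^{-\sigma}\psi\mathbf 1_{t>T/4}\|^2+\|\tau^{-3/2}e^{-\sigma}\psi\mathbf 1_{t>T/4}\|_\Gamma^2\le Cb(\psi,\psi). \tag{3.2}
$$

Choose $\eta\in C^1([0,T])$ positive on $[0,T)$, equal to $1$ on $[0,T/4]$ and to $\rho^{-1}$ on $[T/2,T]$. Then $\eta+|\eta'|\le Ce^{-\sigma}$ by (3.1), and

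$$
\eta\psi=\mathcal T_1\big(\eta P^*\psi-\eta'\psi,\ \eta\mathcal B_1\psi+\eta'\psi|_\Gamma\big).
$$

By (3.2), $\|\eta\psi\|_X^2\le Cb(\psi,\psi)$. This bounds $\rho^{-1}\psi$ in $X$, and also the part $t<T/4$ of the second term of (1.7). ∎

### 3.2. Proof of Theorem 1.3(b)

Write $\varphi=\mathcal T_\kappa(F,k)$ and $\mathcal K=\|e^\sigma F\|+\|e^\sigma k\|_\Gamma$. By truncation and passage to the limit, we may assume that $F$ and $k$ vanish near $t=T$. Then so does $\varphi$, and all the integrals below are finite.

Let $c=\varphi|_\Gamma$ and

$$F^0=P^*(\varphi-c\chi)=F+c'\chi+c(\chi''-a\chi).$$

The function $\sigma_\Gamma(t)=\sigma(\bar\ell(t),t)$ is increasing, because $s\ge T\|\bar\ell'\|_\infty$. Thus

$$
e^{\sigma_\Gamma(t)}|c(t)|\le\int_t^Te^{\sigma_\Gamma}|c'|\le\tau^{1/2}\|e^\sigma c'\|_\Gamma. \tag{3.3}
$$

Since $p$ increases on $[\ell^*,B]$, we have $\sigma\le\sigma_\Gamma$ in $Q\cap\{x\ge\ell^*\}$. Using $c'=k+\kappa\bar\ell'\varphi_x|_\Gamma$, we obtain

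$$
\|e^\sigma F^0\|+\|e^\sigma c'\|_\Gamma\le C\big(\mathcal K+\|e^\sigma\varphi_x\|_\Gamma\big). \tag{3.4}
$$

The function $w=e^\sigma(\varphi-c\chi)$ vanishes at $x=0$ and on $\Gamma$, and solves

$$
P^*w+2\sigma_xw_x+\sigma_{xx}w+(\sigma_t-\sigma_x^2)w=e^\sigma F^0. \tag{3.5}
$$

Multiply by $\tau^{-2}w$ and integrate over $Q$. The time derivative contributes a nonnegative term. The terms $2\sigma_xww_x+\sigma_{xx}w^2=(\sigma_xw^2)_x$ contribute nothing. Moreover,

$$
\sigma_t-\sigma_x^2+a\ge\frac{s^2}{\tau^2}-\|a\|_\infty\ge\frac{s^2}{2\tau^2}.
$$

It follows that

$$
\|\tau^{-1}w_x\|+\|\tau^{-2}w\|\le C\|e^\sigma F^0\|. \tag{3.6}
$$

By (3.5) and (3.6), $\|P^*w\|\le C\|e^\sigma F^0\|$. Since $w=\mathcal T_0(P^*w,0)$, the same bound holds for $\|w_{xx}\|$. On $\Gamma$ we have $w_x=e^\sigma\varphi_x$, so

$$
\|\tau^{-1/2}e^\sigma\varphi_x\|_\Gamma^2\le2\|\tau^{-1}w_x\|\,\|w_{xx}\|\le C_1\big(\mathcal K^2+\|e^\sigma\varphi_x\|_\Gamma^2\big).
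$$

The part of the last term where $\tau<1/(2C_1)$ is absorbed by the left-hand side. On the remaining part $e^\sigma$ is bounded, and we use $\|\varphi\|_V\le C\mathcal K$. Hence $\|e^\sigma\varphi_x\|_\Gamma\le C\mathcal K$. Now (3.3), (3.4) and (3.6) yield

$$\|\tau^{-1/2}e^\sigma\varphi\|+\|e^\sigma c\|_\Gamma\le C\mathcal K.$$

Finally, $\rho_0\varphi=\mathcal T_\kappa(\rho_0F-\rho_0'\varphi,\ \rho_0k+\rho_0'c)$, and (3.1) gives $\|\rho_0\varphi\|_V\le C\mathcal K$. ∎

## 4. Controllability of the linearized system

Let $W$ be the space of pairs $(u,h)\in X\times H^1(0,T)$ such that

$$
u=\beta\bar\ell'h,\qquad \beta h'+u_x+\bar\ell'u=0\qquad\text{on }\Gamma. \tag{4.1}
$$

We will see in Section 5 that these are the interface conditions for perturbations of $(\bar y,\bar\ell)$. Initial data are taken in

$$
D=\{(u_0,h_0)\in H^1(0,\bar\ell(0))\times\mathbb R:\ u_0(0)=0,\ u_0(\bar\ell(0))=\beta\bar\ell'(0)h_0\}.
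$$

By Lemma A.2, the map $(u,h)\mapsto(Pu,u(\cdot,0),h(0))$ is an isomorphism from $W$ onto $L^2(Q)\times D$. For $(u,h)\in W$ and $\psi\in V$ with $\psi(\cdot,T)=0$, integration by parts and (4.1) give

$$
\iint_QuP^*\psi-\beta\int_0^Th\,\mathcal B_1\psi=\iint_Q\psi Pu+\int_0^{\bar\ell(0)}u(x,0)\psi(x,0)\,dx+\beta h(0)\psi(\bar\ell(0),0). \tag{4.2}
$$

We use three weighted spaces.

- $H$ consists of the functions $G$ with $\|G\|_H=\|\tau^{3/2}e^\sigma G\|<\infty$.
- $Z$ consists of the $\varphi\in V$ for which the left-hand side of (1.8) is finite, and that quantity is its norm.
- $E$ consists of the triples $(u,h,\tilde f)$ with $(u,h)\in W$ and finite norm

$$
\|\rho_0u\|_X+\|\rho_0h\|_{H^1}+\|e^\sigma u\|+\|\tilde f\|_{L^4(\mathcal O\times(0,T))}+\|Pu-\tilde f\mathbf 1_{\mathcal O}\|_H.
$$

All three are separable reflexive Banach spaces. Every element of $E$ satisfies $u(\cdot,T)=0$ and $h(T)=0$.

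### 4.1. The leader alone

**Proposition 4.1.** *The operator $\mathcal L(u,h,\tilde f)=(Pu-\tilde f\mathbf 1_{\mathcal O},u(\cdot,0),h(0))$ from $E$ to $H\times D$ has a bounded linear right inverse $\mathcal R$.*

*Proof.* We follow the variational construction of [11]. By (1.7), the bilinear form $b$ is a scalar product on $V$. Given $(G,u_0,h_0)\in H\times D$, the linear form

$$
l(\psi)=\iint_QG\psi+\int_0^{\bar\ell(0)}u_0\,\psi(x,0)\,dx+\beta h_0\psi(\bar\ell(0),0)
$$

is continuous for $b$, again by (1.7). Let $\hat\psi$ represent it in the completion of $(V,b)$, and set

$$
u=e^{-2\sigma}P^*\hat\psi,\qquad h=-\beta^{-1}e^{-2\sigma_\Gamma}\mathcal B_1\hat\psi,\qquad \tilde f=-\tau^{-3}e^{-2\sigma}\hat\psi|_{\mathcal O}.
$$

These functions depend linearly on the data, and $\|e^\sigma u\|+\|e^\sigma h\|_\Gamma$ is bounded by a constant times the norm of the data. So is $\|\tilde f\|_{L^\infty}$, by (3.1) and because (1.7) bounds $\rho^{-1}\hat\psi$ in $X\subset L^\infty(Q)$. For all $\psi\in V$,

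$$
\iint_QuP^*\psi-\beta\int_0^Th\,\mathcal B_1\psi=l(\psi)+\iint_{\mathcal O\times(0,T)}\tilde f\psi.
$$

Take $\psi=\mathcal T_1(F,k)$ with $F,k$ arbitrary, and compare with (4.2). This shows that $(u,h)$ is the element of $W$ with $Pu=G+\tilde f\mathbf 1_{\mathcal O}$ and initial data $(u_0,h_0)$.

On each interval $(0,T')$ with $T'<T$, the pair $(\rho_0u,\rho_0h)$ solves the system of Lemma A.2(i) with sources $\rho_0(G+\tilde f\mathbf 1_{\mathcal O})+\rho_0'u$ and $\beta\rho_0'h$. By (3.1) and the bound on $\|\tilde f\mathbf 1_{\mathcal O}\|_H\le b(\hat\psi,\hat\psi)^{1/2}$, these sources are bounded in $L^2$ up to time $T$. This bounds $\rho_0u$ in $X$ and $\rho_0h$ in $H^1$. ∎

### 4.2. Adding the followers

Fix $\kappa\in\{0,1\}$. Eliminating the adjoint states from the linearized optimality system leads to the operator

$$
\mathcal L_\mu=\mathcal L+\sum_i\mu_i^{-1}K_i,\qquad K_i(u,h,\tilde f)=\big(\mathbf 1_{\mathcal O_i}\mathcal T_\kappa(u\mathbf 1_{\mathcal O_{i,d}},0),\,0,\,0\big).
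$$

Each $K_i:E\to H\times D$ is compact. Indeed, by (1.8) it factors through the embedding $Z\subset H$. That embedding is compact, by Rellich's theorem on $\{\tau>\epsilon\}$ and the bound $\|\varphi\mathbf 1_{\tau<\epsilon}\|_H\le\epsilon^2\|\varphi\|_Z$.

A second operator governs uniqueness of the equilibrium. Let $Q^*=(0,\ell^*)\times(0,T)$. For $g\in L^2(Q^*)$, extended by zero, solve $Pu=g$ with zero initial data. Use Dirichlet conditions if $\kappa=0$, and (4.1) if $\kappa=1$. Set $S_\kappa g=u|_{Q^*}$ and

$$
A_i=\mathbf 1_{\mathcal O_i}S_\kappa^*\mathbf 1_{\mathcal O_{i,d}}S_\kappa,\qquad \mathcal M_\mu=I+\sum_i\mu_i^{-1}A_i.
$$

The operators $A_i$ are compact on $L^2(Q^*)$.

We define $\Sigma$ as the set of $\mu$ such that, for some $\kappa\in\{0,1\}$, either $\mathcal L_\mu$ has no bounded linear right inverse or $\mathcal M_\mu$ is not invertible.

**Proposition 4.2.** *The set $\Sigma$ is relatively closed and has the two properties listed in Theorem 1.1.*

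*Proof.* Invertibility and right invertibility are stable under small perturbations, so $\Sigma$ is closed. Both $\mathcal M_\mu$ and

$$\mathcal L_\mu\mathcal R=I+\sum_i\mu_i^{-1}K_i\mathcal R$$

are invertible when $\min_i\mu_i$ is large. If $\lambda\mu\in\Sigma$, then $-\lambda$ is an eigenvalue of $\sum\mu_i^{-1}K_i\mathcal R$ or of $\sum\mu_i^{-1}A_i$, for one of the two values of $\kappa$. These operators are compact, which gives the assertion about rays. Polar coordinates then show that $\Sigma$ is a null set.

Suppose now that every $\mathcal O_{i,d}$ equals an open set $\mathcal O_d$, and that $\mathcal O\cap\mathcal O_d$ contains an open interval $\omega'$. Put $m=\sum\mu_i^{-1}\mathbf 1_{\mathcal O_i}\ge0$ and $A=S_\kappa^*\mathbf 1_{\mathcal O_d}S_\kappa\ge0$. If $\mathcal M_\mu g=g+mAg=0$, then $(g,Ag)+(mAg,Ag)=0$. Hence $mAg=0$ and $g=0$. By the Fredholm alternative, $\mathcal M_\mu$ is invertible.

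The range of $\mathcal L_\mu$ contains that of the Fredholm operator $\mathcal L_\mu\mathcal R$, so it is closed. It suffices to prove that it is dense. Indeed, a bounded right inverse on the range of $\mathcal L_\mu\mathcal R$ can then be completed on a finite-dimensional complement.

Let $(\psi,\Lambda)\in H'\times D'$ annihilate the range, where $\tau^{-3/2}e^{-\sigma}\psi\in L^2(Q)$. By (1.8), there is $\gamma$ with $e^{-\sigma}\gamma\in L^2(Q)$ such that

$$
\iint_Qm\psi\,\mathcal T_\kappa(F,0)=\iint_Q\gamma F\qquad\text{whenever }e^\sigma F\in L^2(Q).
$$

Take $F=P^*\varphi$ with $\varphi\in C_c^\infty(Q)$. Then test the annihilation property with smooth, compactly supported $u$ and $\tilde f$, and with $h=0$. We obtain

$$
P\gamma=m\psi,\qquad P^*\psi=-\gamma\mathbf 1_{\mathcal O_d}\quad\text{in }Q,\qquad \psi=0\quad\text{in }\mathcal O\times(0,T).
$$

Thus $\psi=\gamma=0$ in $\omega'\times(0,T)$. By interior regularity, both functions have one time derivative and two space derivatives in $L^2_{\rm loc}(Q)$.

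Fix $(x_0,t_0)\in Q$. Choose $L>\max(x_0,\ell^*)$ and $\epsilon>0$ with $(0,L]\times[t_0-\epsilon,t_0+\epsilon]\subset Q$, and let $\vartheta=(\epsilon^2-(t-t_0)^2)^{-1}$. The Carleman estimate of Fursikov and Imanuvilov [11] provides a positive $\alpha\in C^2([0,L])$, with $\alpha<\alpha(0)=\alpha(L)$ in $(0,L)$, such that on this rectangle

$$
\lambda^3\iint\vartheta^3e^{-2\lambda\vartheta\alpha}z^2\le C\iint e^{-2\lambda\vartheta\alpha}|z_t\pm z_{xx}|^2.
$$

This holds for either sign, all large $\lambda$, and all $z$ with $z,z_t,z_{xx}\in L^2$ that vanish for $x\in\omega'\cup\{0,L\}$.

Take $\alpha_1\in(\alpha(x_0),\alpha(0))$ and $\zeta\in C_c^\infty(0,L)$ equal to $1$ on $\{\alpha\le\alpha_1\}$. Apply the estimate to $\zeta\psi$ and $\zeta\gamma$, add, and absorb the zero-order terms. The commutators are supported where $\vartheta\alpha\ge\alpha_1/\epsilon^2$, so

$$
\iint e^{-2\lambda\vartheta\alpha}\zeta^2(\psi^2+\gamma^2)\le Ce^{-2\lambda\alpha_1/\epsilon^2}.
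$$

Letting $\lambda\to\infty$ shows that $\psi=0$ near $(x_0,t_0)$. Hence $\psi=0$ in $Q$. By Proposition 4.1, the initial values of elements of $E$ fill $D$, so $\Lambda=0$ as well. ∎

## 5. Solution of the multi-objective Stefan problem

### 5.1. Reduction to the reference domain

Let $h=\ell-\bar\ell$ be small in $H^1(0,T)$, so that $\ell\in\mathcal F$ and $j=1+h\chi'\ge1/2$. The map $x\mapsto x+h(t)\chi(x)$ sends $Q$ onto $Q_\ell$ and is the identity on $Q^*$. By (A.1), composition with it identifies $X(Q_\ell)$ with $X$. It transforms $P$ and $P^*$ into

$$
\begin{aligned}
P_hz&=z_t-j^{-2}z_{xx}+(h\chi''j^{-3}-h'\chi j^{-1})z_x+a_hz,\\
\widetilde P_hz&=-z_t-j^{-2}z_{xx}+(h\chi''j^{-3}+h'\chi j^{-1})z_x+a_hz,
\end{aligned}
$$

where $a_h(x,t)=a(x+h(t)\chi(x),t)$. In particular,

$$
|(P_h-P)z|+|(\widetilde P_h-P^*)z|\le C\big(|h||z_{xx}|+(|h|+|h'|)|z_x|+|a_h-a||z|\big). \tag{5.1}
$$

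The map $h\mapsto a_h$ is continuous from the uniform norm to $L^2(Q)$, as one sees by approximating $a$ in $L^2$ by continuous functions. Under (H2) we also have $|a_h-a|\le C|h|$.

Let $q=\chi\bar y_x\in X$. Near $\Gamma$ we have $\bar y=-\int_x^{\bar\ell(t)}q$ and $\bar y_t=q_x-a\bar y$. Differentiating the first identity in $t$ and letting $x\to\bar\ell(t)$ gives $q_x=-\bar\ell'q$ on $\Gamma$. With the Stefan condition, this yields

$$
q=-\beta\bar\ell',\qquad q_x=\beta(\bar\ell')^2\qquad\text{on }\Gamma. \tag{5.2}
$$

We use Alinhac's good unknown [1], defining $u$ by

$$
y(x+h\chi,t)=\bar y+hq+u.
$$

By (5.2), the two conditions on the free boundary are exactly (4.1). Moreover,

$$
P_h(\bar y+hq+u)=P\bar y+Pu+\mathcal N(u,h),\qquad \mathcal N(u,h)=(P_h-P)(u+hq)+\mathcal N_0(h),
$$

where $\mathcal N_0(h)=(P_h-P)\bar y+P(hq)$. Under (H1), $\mathcal N_0=0$. Under (H2) we have $Pq=-2\chi'\bar y_{xx}-\chi''\bar y_x-\chi a_x\bar y$, and hence

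$$
\mathcal N_0(h)=(1-j^{-2}-2h\chi')\bar y_{xx}+\big(h\chi''(j^{-3}-1)+h'\chi(1-j^{-1})\big)\bar y_x+(a_h-a-h\chi a_x)\bar y.
$$

In both cases,

$$
|\mathcal N_0(h)|\le Ch^2(|\bar y_{xx}|+|\bar y_x|+|\bar y|)+C|h||h'||\bar y_x|. \tag{5.3}
$$

Set $\tilde f=f-\bar f$ and $\varphi^i(x,t)=\phi^i(x+h\chi,t)$. The optimality system becomes the following problem for $(u,h)\in W$ and $\varphi^i\in V$:

$$
\begin{cases}
Pu+\mathcal N(u,h)=\tilde f\mathbf 1_{\mathcal O}-\sum_i\mu_i^{-1}\varphi^i\mathbf 1_{\mathcal O_i},\qquad (u(\cdot,0),h(0))=(u_0,h_0),\\[2pt]
\varphi^i=\mathcal T_\kappa\big((u+\bar y-y_{i,d})\mathbf 1_{\mathcal O_{i,d}}-(\widetilde P_h-P^*)\varphi^i,\ \kappa h'\varphi^i_x|_\Gamma\big).
\end{cases}\tag{5.4}
$$

Here $u_0=y_0(\cdot+h_0\chi)-\bar y(\cdot,0)-h_0q(\cdot,0)$. The pair $(u_0,h_0)$ belongs to $D$ and has norm at most $C\delta$.

### 5.2. Proof of Theorem 1.2

Let $\mu\notin\Sigma$, and let $\mathcal R_\mu$ be a bounded right inverse of $\mathcal L_\mu$. For small $U=(u,h,\tilde f,\varphi^1,\dots,\varphi^N)\in E\times Z^N$, define $\Psi(U)=(\hat u,\hat h,\hat f,\hat\varphi^1,\dots,\hat\varphi^N)$ by

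$$
\begin{aligned}
e^i&=\mathcal T_\kappa\big((\bar y-y_{i,d})\mathbf 1_{\mathcal O_{i,d}}-(\widetilde P_h-P^*)\varphi^i,\ \kappa h'\varphi^i_x|_\Gamma\big),\\
(\hat u,\hat h,\hat f)&=\mathcal R_\mu\Big(-\mathcal N(u,h)-\sum_i\mu_i^{-1}e^i\mathbf 1_{\mathcal O_i},\ u_0,\ h_0\Big),\\
\hat\varphi^i&=\mathcal T_\kappa(\hat u\mathbf 1_{\mathcal O_{i,d}},0)+e^i.
\end{aligned}
$$

Every fixed point of $\Psi$ solves (5.4). Write $|U|$ for the norm of $E\times Z^N$.

*An invariant ball.* We claim that, as $|U|\to0$,

$$
\|\mathcal N(u,h)\|_H+\|e^\sigma(\widetilde P_h-P^*)\varphi^i\|+\|e^\sigma h'\varphi^i_x\|_\Gamma=o(|U|). \tag{5.5}
$$

By (4.1) and (A.1),

$$
\|\rho_0h\|_{L^\infty}+\|\rho_0h'\|_{L^4}+\|\rho_0\varphi^i_x\|_{L^4(\Gamma)}+\|\rho_0(u+hq)\|_X+\|\rho_0\varphi^i\|_X\le C|U|.
$$

Since $e^\sigma\le C\rho_0^2$, the boundary term in (5.5) is $O(|U|^2)$. So is the contribution of each term of (5.1) and (5.3) that has a factor $h$ or $h'$. This proves the claim under (H2).

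Under (H1) we have $q=0$, and the terms with $a_h-a$ remain. Splitting $Q$ at $\tau=\epsilon$, for $\epsilon<1$, gives

$$
\|(a_h-a)u\|_H+\|e^\sigma(a_h-a)\varphi^i\|\le\big(C\epsilon^{1/2}+C_\epsilon\|a_h-a\|\big)|U|.
$$

As $\epsilon$ is arbitrary and $\|a_h-a\|\to0$, (5.5) follows.

By (1.8) and (5.5), $|\Psi(U)|\le C_2\delta+o(|U|)$. Thus, for small $\delta$, the map $\Psi$ sends the closed ball of radius $2C_2\delta$ into itself.

*Weak continuity.* Let $U_n\rightharpoonup U$ in this ball. The traces of $(u_n)_x$ and $(\varphi^i_n)_x$ on $\Gamma$ converge strongly in $L^2(0,T)$, and $h_n\to h$ uniformly. By (4.1), $h_n\to h$ in $H^1$. Also $a_{h_n}\to a_h$ in $L^2(Q)$.

Each of the three nonlinear expressions in (5.5) is therefore a sum of products of a strongly and a weakly convergent sequence in $L^2$. These expressions converge in the sense of distributions. Since they are bounded in their weighted spaces, they converge weakly there. The other operations defining $\Psi$ are bounded and affine, so $\Psi(U_n)\rightharpoonup\Psi(U)$.

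The ball is convex, and it is compact and metrizable in the weak topology. The Schauder–Tychonoff theorem gives a fixed point. Membership in $E$ gives (1.4), and the bound $|U|\le2C_2\delta$ gives (1.5). ∎

### 5.3. Proof of Theorem 1.1(a)

Apply Theorem 1.2 with $\kappa=0$. The costs $J_i^\ell$ are convex. Since $\phi^i$ satisfies Dirichlet conditions, integration by parts gives

$$\nabla_{v_i}J_i^\ell(v)=\phi^i|_{\mathcal O_i}+\mu_iv_i=0.$$

Thus $v$ is a frozen equilibrium.

Let $S^\ell$ be defined like $S_0$, with $Q_\ell$ in place of $Q$. If $v+w$ is another frozen equilibrium and $g=\sum_iw_i\mathbf 1_{\mathcal O_i}$, then

$$
\mu_iw_i+\mathbf 1_{\mathcal O_i}(S^\ell)^*\mathbf 1_{\mathcal O_{i,d}}S^\ell g=0,\qquad i=1,\dots,N. \tag{5.6}
$$

Hence $\mathcal M_\mu^\ell g=0$, where $\mathcal M^\ell_\mu$ is $\mathcal M_\mu$ with $S^\ell$ in place of $S_0$. By (5.1) and (A.1),

$$\|P_h-P\|_{X\to L^2(Q)}\le C\big(\|h\|_{H^1}+\|a_h-a\|\big).$$

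So $S^\ell\to S_0$ in operator norm as $\delta\to0$, and $\mathcal M^\ell_\mu$ is invertible for small $\delta$. Then $g=0$, and (5.6) gives $w=0$. ∎

### 5.4. Proof of Theorem 1.1(b)

Assume (H2) and apply Theorem 1.2 with $\kappa=1$. As in [3], we pass from stationarity to equilibrium through second derivatives. Here the required smallness comes from the data.

#### Step 1. The game near the trajectory

Under (H2), the map $h\mapsto P_h$ is of class $C^2$ from a neighbourhood of $0$ in $H^1(0,T)$ to the bounded operators from $X$ to $L^2(Q)$. Therefore

$$
(u,h)\longmapsto\big(Pu+\mathcal N(u,h),\,u(\cdot,0),\,h(0)\big)
$$

is of class $C^2$ near $0\in W$. By (5.1) and (5.3), its derivative at $0$ is the isomorphism $W\to L^2(Q)\times D$ of Section 4.

Let $d=(\tilde f,u_0,h_0,(y_{i,d}-\bar y)_i)$, measured in $D$ and in unweighted $L^2$ norms. By the inverse function theorem, (1.1)–(1.2) has a solution for all small $(v,d)$, and each $J_i$ is a $C^2$ function of $(v,d)$.

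At $(v,d)=0$ the tracking errors vanish. The derivative of $\mathcal G=(\nabla_{v_i}J_i)_i$ with respect to $v$ is therefore

$$
w\longmapsto\Big(\mu_iw_i+A_i\sum_nw_n\mathbf 1_{\mathcal O_n}\Big)_i,
$$

with $\kappa=1$ in $A_i$. This operator is injective because $\mathcal M_\mu$ is, and so it is invertible by the Fredholm alternative. At the same point, $\nabla^2_{v_i}J_i\ge\mu_iI$.

By continuity, there is $r_0>0$ with the following property. If $\|d\|\le r_0$, the costs are $C^2$ near the convex set $\mathcal U=\{\max_i\|v_i\|_{L^2}\le r_0\}$, each $J_i$ is convex in $v_i$ on $\mathcal U$, and $\mathcal G$ is injective on $\mathcal U$. For small $\delta$, the controls of Theorem 1.2 satisfy $\|d\|\le r_0$ and $v\in\mathcal U$.

#### Step 2. Stationarity

Fix $i$ and $w\in L^2(\mathcal O_i\times(0,T))$. Let $(y^\lambda,\ell^\lambda)$ be the state obtained by replacing $v_i$ with $v_i+\lambda w$, and extend $y^\lambda$ by zero.

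By Step 1, $\ell^\lambda$ is differentiable in $\lambda$ with values in $H^1(0,T)$. The transported temperature, extended by zero, is differentiable with values in $L^2(0,T;H^1(0,\infty))$. Undoing the change of variables shows that $y^\lambda$ is differentiable in $L^2((0,B)\times(0,T))$. Denote the derivatives at $\lambda=0$ by $\dot y$ and $\dot\ell$. Then $\dot y=0$ outside $Q_\ell$, and $\dot\ell(0)=0$.

Extend $\phi^i$ to a function $\phi$ on $(0,B)\times(0,T)$ with $\phi_t,\phi_{xx}\in L^2$ and $\phi(\cdot,T)=0$. For this, apply a Sobolev extension operator in the variable $x/\ell(t)$. Testing (1.1) with $\phi$ and using (1.2) gives

$$
\iint y^\lambda P^*\phi+\beta\int_0^T(\ell^\lambda)'\,\phi(\ell^\lambda(t),t)\,dt=\int_0^{\ell_0}y_0\,\phi(x,0)\,dx+\iint\Big(f\mathbf 1_{\mathcal O}+\sum_nv_n\mathbf 1_{\mathcal O_n}+\lambda w\mathbf 1_{\mathcal O_i}\Big)\phi.
$$

Since $\phi_x\in L^2(0,T;C([0,B]))$, dominated convergence allows us to differentiate at $\lambda=0$. With $c(t)=\phi(\ell(t),t)$, we get

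$$
\iint_{\mathcal O_{i,d}\times(0,T)}(y-y_{i,d})\dot y+\beta\int_0^T\big(\dot\ell'c+\dot\ell\,\ell'\phi_x(\ell(t),t)\big)dt=\iint_{\mathcal O_i\times(0,T)}w\phi^i.
$$

By (1.6), the second integrand is $(\dot\ell c)'$. Its integral is zero, since $\dot\ell(0)=c(T)=0$. Hence $\nabla_{v_i}J_i(v)=\phi^i|_{\mathcal O_i}+\mu_iv_i=0$.

#### Step 3. Arbitrary deviations

By convexity, no deviation $\hat v_i$ with $\|\hat v_i\|_{L^2}\le r_0$ lowers $J_i$. Any other deviation costs at least $\mu_ir_0^2/2$, whereas $J_i(v)\le C\delta^2$ by (1.5). Thus $v$ is a free-boundary equilibrium when $\delta$ is small. Every equilibrium in $\mathcal U$ is a zero of $\mathcal G$, so it equals $v$. ∎

## 6. Comments and conclusions

**The exceptional set cannot be dropped from part (a).** Take $a=0$, $\bar y=0$, $\bar\ell\equiv1$, $\ell^*=7/8$ and $N=2$. Let $R$ be the reflection $x\mapsto1-x$, and set

$$\mathcal O_1=\mathcal O_{2,d}=(1/4,1/3),\qquad \mathcal O_2=\mathcal O_{1,d}=(2/3,3/4).$$

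Let $S_{1/2}$ be the solution operator of the Dirichlet heat equation on $(0,1/2)$. For $g\in L^2(\mathcal O_1\times(0,T))$, the function $(A_1+A_2)(g-Rg)$ is odd about $1/2$ and is supported in $\mathcal O_1\cup\mathcal O_2$. On $\mathcal O_1$ it equals $-Kg$, where

$$K=\mathbf 1_{\mathcal O_1}S_0^*\mathbf 1_{\mathcal O_2}RS_{1/2}.$$

This is a compact integral operator with an a.e. positive kernel. By Jentzsch's theorem [16, Theorem V.6.6], it has an eigenvalue $\lambda>0$, with an eigenfunction $g$.

Take $\mu_1=\mu_2=\lambda$ and $\delta=0$. Then (1.5) forces $f=0$ and $\ell\equiv1$. Every multiple of $(g,-Rg)$ solves (5.6), and so is a frozen equilibrium. Hence the uniqueness in part (a) fails for this $\mu$.

**Regularity.** Write $W^{2,1}_r$ for the space of functions with two space derivatives and one time derivative in $L^r$. In [7] the solution is stated to satisfy $y\in W^{2,1}_4$ and $\ell\in C^1([0,T])$. The trace theorem shows that this requires $y_0\in W^{3/2,4}(0,\ell_0)$. Under that assumption, and if $\bar f\in L^4$, our solutions have the same regularity.

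Indeed, $z(\xi,t)=y(\xi\ell(t),t)$ satisfies

$$
z_t-\ell^{-2}z_{\xi\xi}=G_1+G_2,\qquad G_1\in L^4,\qquad |G_2|\le C\|z_\xi(t)\|_\infty|z_\xi|.
$$

For $r>3/2$, this Dirichlet problem has a solution in $W^{2,1}_r$ whenever the source is in $L^r$ and the initial datum is in $W^{2-2/r,r}$ and vanishes at the endpoints [13, Theorem IV.9.1]. By (A.1), $G_2\in L^3$, so $z\in W^{2,1}_3$. Then $z_\xi\in L^\infty_tL^r_\xi$ for all finite $r$, and the Gagliardo–Nirenberg inequality gives $z_\xi\in L^8_tL^\infty_\xi$. Hence $G_2\in L^4$ and $z\in W^{2,1}_4$. In particular $z_\xi$ is continuous, and $\ell\in C^1([0,T])$.

**Open questions.** We have not proved that the free-boundary equilibrium is unique among large controls. As in [7], we impose no sign constraint on the temperature. Finally, Theorem 2.1 uses the dimension through the concavity of $p$ outside $\omega$, and we make no claim in higher dimensions.

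## Appendix. Well-posedness in non-cylindrical domains

For $\ell\in\mathcal F$, the standard embeddings on the cylinder give

$$
\|z\|_{L^\infty}+\|z_x\|_{L^\infty_tL^2_x}+\|z_x\|_{L^4_tL^\infty_x}\le C\|z\|_{X(Q_\ell)}. \tag{A.1}
$$

By the Aubin–Lions lemma, the map $z\mapsto z_x(\ell(\cdot),\cdot)$ is compact from $X(Q_\ell)$ to $L^2(0,T)$. The next lemma is a variant of [5, Proposition 2.7].

**Lemma A.1.** *Let $\ell\in\mathcal F$. Assume that $\alpha,b_0,b_4$ are bounded, $\inf\alpha>0$, $b_1\in L^2_tL^\infty_x$, $b_2\in L^\infty_tL^2_x$ and $b_3\in L^2(Q_\ell)$. For $F\in L^2(Q_\ell)$, $k\in L^2(0,T)$ and initial data in $H^1_0\times\mathbb R$, the system*

$$
z_t-\alpha z_{xx}=b_0z+b_1z_x+b_2h'+b_3h+F,\qquad h'=b_4(t)z_x(\ell(t),t)+k,\qquad z(\ell(t),t)=0
$$

*has a unique solution in $X(Q_\ell)\times H^1(0,T)$, which depends continuously on the data. The same holds on every time subinterval.*

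*Proof.* The substitution $\xi=x/\ell(t)$ preserves the hypotheses, so we may take $\ell\equiv1$. Multiply the equations by $-z_{xx}$ and $h$, and use $|z_x(1)|^2\le2\|z_x\|_2\|z_{xx}\|_2$. Young's inequality gives

$$
\frac d{dt}\big(\|z_x\|_2^2+h^2\big)+c_0\|z_{xx}\|_2^2\le n(t)\big(\|z_x\|_2^2+h^2\big)+C\big(\|F\|_2^2+k^2\big),
$$

where $n=C(1+\|b_1(t)\|_\infty^2+\|b_3(t)\|_2^2)\in L^1(0,T)$. Gronwall's lemma and the equations give an a priori bound in $X\times H^1$. This bound is uniform along the segment joining the coefficients to $\alpha=1$, $b_0=\dots=b_4=0$. The method of continuity gives existence. ∎

**Lemma A.2.** *Let $F\in L^2(Q)$ and $k\in L^2(0,T)$. Each of the following problems has a unique solution, which depends continuously on the data.*

*(i) Under (H1) or (H2): find $(u,h)\in X\times H^1$, with given initial data in $D$, such that $Pu=F$ in $Q$, and $u=\beta\bar\ell'h$ and $\beta h'+u_x+\bar\ell'u=k$ on $\Gamma$.*

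*(ii) For $\bar\ell\in\mathcal F\cap C^1([0,T])$: find $\varphi\in V$ such that $P^*\varphi=F$, $\mathcal B_\kappa\varphi=k$ and $\varphi(\cdot,T)=0$.*

*Proof.* For (i), set $z=u+hq$. By (5.2), the problem becomes

$$Pz=F+h'q+hPq,\qquad z|_\Gamma=0,\qquad \beta h'=k-z_x|_\Gamma.$$

For (ii), set $c=\varphi|_\Gamma$ and $z=\varphi-c\chi$. The problem becomes

$$P^*z=F+c'\chi+c(\chi''-a\chi),\qquad z|_\Gamma=0,\qquad c'=k+\kappa\bar\ell'z_x|_\Gamma.$$

Lemma A.1 applies to both, after reversing time in the second. ∎

**Lemma A.3.** *If $a$ is Lipschitz in $x$ on $[\ell^*,B]$, uniformly in $t$, then (1.1)–(1.2) has at most one solution.*

*Proof.* Suppose that two solutions $(y_1,\ell_1)$ and $(y_2,\ell_2)$ agree up to a time $t_0\in[0,T)$. Put $h=\ell_2-\ell_1$. On a short interval after $t_0$, use the change of variables of Section 5.1 with $\ell_1$ in place of $\bar\ell$, and with $\chi$ chosen accordingly.

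The function $z=y_2(x+h\chi,t)-y_1$ vanishes on the lateral boundary and satisfies

$$P_hz=-(P_h-P)y_1,\qquad \beta h'=-z_x(\ell_1(t),t).$$

The right-hand side of the first equation has the form $b_2h'+b_3h$, with $b_2\in L^\infty_tL^2_x$ and $b_3\in L^2$. Lemma A.1 gives $z=0$ and $h=0$ on that interval. So the maximal interval on which the two solutions agree is $[0,T]$. ∎

## References

[1] S. Alinhac, Existence d'ondes de raréfaction pour des systèmes quasi-linéaires hyperboliques multidimensionnels, *Comm. Partial Differential Equations* 14 (1989), 173–230.

[2] F. D. Araruna, E. Fernández-Cara, S. Guerrero, M. C. Santos, New results on the Stackelberg–Nash exact control of linear parabolic equations, *Systems Control Lett.* 104 (2017), 78–85.

[3] F. D. Araruna, E. Fernández-Cara, M. C. Santos, Stackelberg–Nash exact controllability for linear and semilinear parabolic equations, *ESAIM Control Optim. Calc. Var.* 21 (2015), 835–856.

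[4] D. G. Aronson, Bounds for the fundamental solution of a parabolic equation, *Bull. Amer. Math. Soc.* 73 (1967), 890–896.

[5] J. A. Bárcena-Petisco, E. Fernández-Cara, D. A. Souza, Exact controllability to the trajectories of the one-phase Stefan problem, *J. Differential Equations* 376 (2023), 126–153. Numbering as in arXiv:2204.04750.

[6] I. Boutaayamou, L. Maniar, O. Oukdach, Stackelberg–Nash null controllability of heat equation with general dynamic boundary conditions, arXiv:2109.02356.

[7] T. C. A. de Carvalho, S. Silva, G. R. de Sousa-Neto, F. de B. Vieira, Stackelberg–Nash controllability for a multi-objective Stefan problem, arXiv:2605.00999.

[8] J. Dardé, S. Ervedoza, On the reachable set for the one-dimensional heat equation, *SIAM J. Control Optim.* 56 (2018), 1692–1715.

[9] J. I. Díaz, J.-L. Lions, On the approximate controllability of Stackelberg–Nash strategies, in *Ocean Circulation and Pollution Control*, Springer, 2004, 17–27.

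[10] E. Fernández-Cara, J. Límaco, S. B. de Menezes, On the controllability of a free-boundary problem for the 1D heat equation, *Systems Control Lett.* 87 (2016), 29–35.

[11] A. V. Fursikov, O. Yu. Imanuvilov, *Controllability of Evolution Equations*, Lecture Notes Series 34, Seoul National University, 1996.

[12] B. Geshkovski, E. Zuazua, Controllability of one-dimensional viscous free boundary flows, *SIAM J. Control Optim.* 59 (2021), 1830–1850.

[13] O. A. Ladyzhenskaya, V. A. Solonnikov, N. N. Ural'tseva, *Linear and Quasi-linear Equations of Parabolic Type*, American Mathematical Society, 1968.

[14] J.-L. Lions, Some remarks on Stackelberg's optimization, *Math. Models Methods Appl. Sci.* 4 (1994), 477–487.

[15] C. Loli, G. J. Bautista, J. Límaco, R. Lobosco, D. Nina-Huaman, L. P. Yapu, Hierarchical local null controllability for a non-degenerate quasi-linear parabolic system, arXiv:2608.24379.

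[16] H. H. Schaefer, *Banach Lattices and Positive Operators*, Springer, 1974.
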